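# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR DEPTH CONTOURS

Claude

*Autonomous unpublished manuscript*

He and Wang (1997) showed that sample depth contours from an elliptic density approach the contours of the model, provided that the depth regions are convex and the depth converges, uniformly on compact sets, to a strictly monotone function of the Mahalanobis distance. For models with full support, strict monotonicity is also necessary for their form of the conclusion. We prove both directions by comparing the depths of two points at a time. The proof consists of one short lemma and a pigeonhole count, and the only limit theorem it uses is the univariate Glivenko–Cantelli theorem. It gives uniformity over all probability levels in $[0,1]$.

*Key words and phrases.* Contour, data depth, elliptic distribution, order statistics, uniform convergence.

## 1. Introduction

A depth function, such as the halfspace depth of Tukey (1975), ranks the points of $R^p$ by how central they are in a dataset. The contour that encloses the deepest fraction $\alpha$ of the observations then serves as a multivariate quantile. Under an elliptic model it ought to approach the ellipsoid of probability $\alpha$. Theorem 1 of He and Wang (1997) derives this from convergence of the depth itself.

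Several later papers extend that result. Kim (2000) treats unimodal distributions with a bounded positive density. Zuo and Serfling (2000, Theorem 4.1) and Dyckerhoff (2016, Theorem 4.4) allow general distributions, and they enclose the sample region at a given *depth level* between two population regions. (For the first two papers we follow Dyckerhoff's account.) Li and Liu (2008) use regions that contain a given *fraction of the data* as tolerance regions.

Prescribing a fraction of the data creates a difficulty that prescribing a depth level does not. The level of the contour becomes an order statistic of dependent variables, because the same observations both define the depth and are ranked by it. He and Wang locate this random level first. They use a lemma on symmetric differences, a uniform law of large numbers over convex sets and a subsequence argument. Two further lemmas describe the limiting regions and confine the sample regions to a compact set.

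We never compare the random level with a population level. We show instead that, in large samples, a point is deeper by a fixed margin than every point appreciably farther from the center. Counting then produces two observations: one is at least as deep as the contour and not too near the center, and the other is at most as deep and not too far out. Comparison with these two observations proves the theorem for all $\alpha$ at once. No probability of a random set is evaluated, and no continuity of the depth is used. The converse follows by passing to the limit at two fixed points.

The ingredients are familiar, and the contribution is their arrangement. The use of convexity to control the depth outside a compact set is the idea of He and Wang's Lemma 4. The probability integral transform was applied to depth by Liu and Singh (1993); see also Li and Liu (2008, Theorem 2.1). Our grid of quantiles is the one in the textbook proof of the Glivenko–Cantelli theorem, and the count is the standard one for comparing order statistics.

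Section 2 states the lemma and the theorem. Section 3 gives an application and two examples concerning the hypotheses. The proofs are in the Appendix.

## 2. Preliminaries and main results

Let $x_1,x_2,\dots$ be independent observations with density

$$f(x)=|\Sigma|^{-1/2}g(e(x)),\qquad e(x)=(x-\mu)'\Sigma^{-1}(x-\mu),$$

where $\mu\in R^p$ and $\Sigma$ is positive definite. Let $D_n$ be a real-valued depth computed from $x_1,\dots,x_n$, let $D$ be a nonrandom real function, and put $O^n_c=\{x: D_n(x)\ge c\}$. We keep He and Wang's labels for the conditions. Their (D2), pointwise convergence, is contained in (D4).

**(D1)** Almost surely, every set $O^n_c$ is convex and closed.

**(D3)** $D(x)=h(e(x))$ for some function $h$ on $[0,\infty)$.

**(D4)** For each compact $K$, $\sup_{x\in K}|D_n(x)-D(x)|\to0$ almost surely.

**(D5)** The function $h$ is strictly monotone.

For $\alpha\in[0,1]$, let $c_n(\alpha)$ be the $[\alpha n]$th largest of $D_n(x_1),\dots,D_n(x_n)$, counted with multiplicity. When $\alpha n<1$ we take the largest. The $\alpha$th sample contour is $\{x:D_n(x)=c_n(\alpha)\}$.

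The distribution function $G(t)=P\{e(x_1)\le t\}$ is continuous, and $G(0)=0$. For $0<\beta<1$, fix a solution $q(\beta)$ of $G(q(\beta))=\beta$ and put

$$S_\beta=\{x:e(x)\le q(\beta)\}.$$

Complete the family by $S_0=\{\mu\}$, $S_\beta=\emptyset$ for $\beta<0$, and $S_\beta=R^p$ for $\beta\ge1$. The model has *full support* if $G$ is strictly increasing on $[0,\infty)$, as it is when $f$ is everywhere positive.

We measure distance from the center on the probability scale, by

$$u(x)=G(e(x)).$$

The variables $u(x_i)$ are independent and uniform on $[0,1]$. Since $G$ is nondecreasing,

$$\{x:u(x)<\beta\}\subset S_\beta\subset\{x:u(x)\le\beta\}\qquad\text{for every real }\beta. \tag{2.1}$$

**LEMMA 1.** *Assume* (D1), (D3), (D4) *and* (D5). *For every $\eta>0$ there is a nonrandom $\delta>0$ such that, almost surely, for all large $n$,*

$$D_n(x)>D_n(y)+\delta\qquad\text{for all }x,y\in R^p\text{ with }u(y)-u(x)\ge\eta. \tag{2.2}$$

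The lemma leads to He and Wang's theorem, in the following form.

**THEOREM 1.** *Assume* (D1), (D3) *and* (D4).

(i) *Suppose that* (D5) *holds. For every $\varepsilon>0$ there is a nonrandom $\delta>0$ such that, almost surely, for all large $n$,*

$$S_{\alpha-\varepsilon}\subset O^n_{c_n(\alpha)+\delta}\subset O^n_{c_n(\alpha)-\delta}\subset S_{\alpha+\varepsilon} \tag{2.3}$$

*simultaneously for all $\alpha\in[0,1]$.*

(ii) *Conversely, suppose that for each $\alpha\in(0,1)$ and $\varepsilon>0$ there is a $\delta>0$ such that* (2.3) *holds almost surely for all large $n$. Then $D(x)>D(y)$ whenever $u(x)<u(y)$. In particular,* (D5) *holds if the model has full support.*

The $\alpha$th sample contour lies in $O^n_{c_n(\alpha)-\delta}\setminus O^n_{c_n(\alpha)+\delta}$. Part (i) therefore places it eventually in the shell $S_{\alpha+\varepsilon}\setminus S_{\alpha-\varepsilon}$, uniformly in $\alpha$.

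**REMARK 1.** He and Wang's statement does not mention the support, but their proof relies on their Lemma 3, which assumes that $f$ is everywhere positive. Part (i) needs no such assumption. The last sentence of part (ii) is false without full support, as Example 3.2 shows.

**REMARK 2.** The original theorem asserts uniformity on $[0,\alpha_0]$ for $\alpha_0<1$. Remark 3 of that paper calls for uniform convergence of $D_n$ on all of $R^p$ in order to go further. With $\varepsilon$ fixed and $S_\beta=R^p$ for $\beta\ge1$, part (i) shows that (D4) is enough.

## 3. Applications and examples

The proof of Theorem 1(i) uses the depth only through (2.2). The first two examples rest on this fact. Nothing in this section is needed in the Appendix.

**EXAMPLE 3.1 (Regions that are not convex).** Suppose that $D=h\circ e$ with $h$ strictly decreasing, and that $D_n\to D$ uniformly on $R^p$ almost surely. Then (D1) can be dropped from Theorem 1(i). Indeed, (A.2) below then holds with $y$ in place of $z$, and this is (2.2).

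The simplicial depth of Liu (1990) is affine invariant and converges uniformly on $R^p$ almost surely [Dümbgen (1992)]. It is therefore covered whenever its function $h$ is strictly decreasing. The Vapnik–Červonenkis count in He and Wang's Example 3.2 is not needed.

**EXAMPLE 3.2 (The role of the support).** Take any elliptic density without full support, such as the uniform density on a ball, and let $D_n=D=1-u$. Conditions (D1), (D3) and (D4) hold with $h=1-G$. Also (2.2) holds with $\delta=\eta/2$, so (2.3) follows. But $h$ is constant on an interval, and (D5) fails.

**EXAMPLE 3.3 (The contour level need not converge).** Let $f$ be everywhere positive and put

$$D_n(x)=D(x)=\{1+e(x)\}^{-1}+1\{x\in S_{1/2}\}.$$

Here $h$ is strictly decreasing and left continuous, so all four conditions hold. For even $n$, we have $c_n(1/2)>1$ if at least half of the observations lie in $S_{1/2}$. Otherwise $c_n(1/2)<\{1+q(1/2)\}^{-1}<1$. A simple symmetric random walk is almost surely unbounded in both directions, so both cases occur infinitely often.

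Thus the contours converge while their levels do not. The convergence of levels stated in He and Wang's Lemma 3 needs continuity of $h$, although the two-sided bounds (A.5) that they use in its place do not.

## APPENDIX

**PROOF OF LEMMA 1.** By (D1), almost surely,

$$D_n(z)\ge\min\{D_n(x),D_n(y)\}\quad\text{whenever $z$ lies on the segment from $x$ to $y$}. \tag{A.1}$$

Take $y=2\mu-x$ and $z=\mu$, and let $n\to\infty$. Since $e(y)=e(x)$, this gives $h(0)\ge h(e(x))$ for every $x$. The strictly monotone function $h$ is therefore decreasing.

Fix an integer $m\ge3$ with $2/m<\eta$, and put $t_j=q(j/m)$ for $1\le j\le m-1$. These numbers increase strictly, so

$$\delta=\tfrac13\min_{1\le j\le m-2}\{h(t_j)-h(t_{j+1})\}>0.$$

By (D4), almost surely, for all large $n$ we have $|D_n-D|<\delta$ on the compact set $K=\{x:e(x)\le t_{m-1}\}$. Fix such an $n$.

Let $u(y)-u(x)\ge\eta$. Then $u(x)<j/m<(j+1)/m<u(y)$ for some $1\le j\le m-2$, and hence $e(x)<t_j<t_{j+1}<e(y)$. The segment from $x$ to $y$ thus contains a point $z$ with $e(z)=t_{j+1}$. Both $x$ and $z$ lie in $K$, so

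$$D_n(x)>h(t_j)-\delta\ge h(t_{j+1})+2\delta>D_n(z)+\delta. \tag{A.2}$$

In particular $D_n(z)<D_n(x)$, and so (A.1) forces $D_n(z)\ge D_n(y)$. Substituting this in (A.2) gives (2.2). □

**PROOF OF THEOREM 1.** (i) Take $\delta$ from Lemma 1 with $\eta=\varepsilon/2$. Let $u_{(1)}<\dots<u_{(n)}$ be the order statistics of the uniform sample $u(x_1),\dots,u(x_n)$. Its empirical distribution function equals $k/n$ at $u_{(k)}$, so the Glivenko–Cantelli theorem gives $\max_k|u_{(k)}-k/n|\to0$ almost surely. Hence, almost surely, for all large $n$ we have both (2.2) and

$$|u_{(k)}-\alpha|\le\varepsilon/2\qquad\text{for all }\alpha\in[0,1],\text{ where }k=\max\{1,[\alpha n]\}.$$

Fix such an $n$ and any $\alpha$, and write $c=c_n(\alpha)$.

At least $k$ observations have $D_n\ge c$, and $n-k+1$ have $u\ge u_{(k)}$. Some observation $v$ therefore has both properties. Likewise, at least $n-k+1$ observations have $D_n\le c$, and $k$ have $u\le u_{(k)}$, so some observation $w$ has both of these. Thus

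$$D_n(v)\ge c,\quad u(v)\ge\alpha-\varepsilon/2,\qquad\quad D_n(w)\le c,\quad u(w)\le\alpha+\varepsilon/2.$$

If $x\in S_{\alpha-\varepsilon}$, then $u(x)\le\alpha-\varepsilon$ by (2.1). Applying (2.2) to the pair $x,v$ gives

$$D_n(x)>D_n(v)+\delta\ge c+\delta.$$

If $y\notin S_{\alpha+\varepsilon}$, then $u(y)\ge\alpha+\varepsilon$ by (2.1). Applying (2.2) to the pair $w,y$ gives

$$D_n(y)<D_n(w)-\delta\le c-\delta.$$

These are the first and last inclusions in (2.3), and the middle one is trivial. Neither $\delta$ nor the choice of $n$ depended on $\alpha$.

(ii) Let $u(x)<u(y)$, and choose $\alpha$ and $\varepsilon$ with $u(x)<\alpha-\varepsilon<\alpha+\varepsilon<u(y)$. By (2.1), $x\in S_{\alpha-\varepsilon}$ and $y\notin S_{\alpha+\varepsilon}$. So (2.3) gives $D_n(x)-D_n(y)>2\delta$ for all large $n$, almost surely. By (D4), $D(x)-D(y)\ge2\delta>0$. Under full support, $e(x)<e(y)$ implies $u(x)<u(y)$, and so $h$ is strictly decreasing. □
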